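# Karger's Algorithm on Point Clouds: Why It Performs Mean Shift and How It Copes with Few Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger's contraction algorithm can be turned into a method for seeded segmentation and semi-supervised learning. Its output, the Karger potential, has been observed to be more confident than the random walker potential and more accurate when seeds are scarce. We determine its continuum limit on random geometric graphs. We first prove that the greedy search that decides the label of a vertex converges to the mean shift flow of the sampling density, advancing by one mean shift step per visited vertex. We then identify the limit of the Karger potential at every seed rate. At the critical rate, it solves the equation of the random walker with the diffusion term removed. Below that rate, where the random walker potential collapses to a constant, it gives each point the label of its mode. Even with finitely many seeds it has an explicit limit that can be nonconstant. The results include graphs so sparse that the degree differences between neighbors are dominated by noise.

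## 1. Introduction

The random walker algorithm, also called harmonic energy minimization [3, 4], is a standard way of spreading labels over a graph. It has a well-known defect: on large graphs with few seeds, its potential is almost constant [5, 6].

Jenner, Fita Sanmartín and Hamprecht [1] proposed averaging the cuts of a seeded version of Karger's algorithm [2] instead. They argued heuristically that the resulting *Karger potential* should be more confident than the random walker potential. They also found it clearly more accurate with few seeds. Their formula for the underlying distribution is a sum over all contraction orders, and it leaves open what the method computes on a large data set.

In Section 3, we show that it performs *mean shift* [9, 10]. The algorithm sees no coordinates and estimates no density. Nevertheless, the search that determines a label follows the gradient flow of the log-density. Its speed equals the drift of the random walker, but it has no diffusion in the limit.

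In Section 4, we deduce the limit of the Karger potential, both for random seeds at any rate and for finitely many seeds. In particular, if the classes are unions of modal clusters, the method is consistent whenever the number of random seeds tends to infinity, however slowly.

Our results are asymptotic and concern kernel graphs. They give a mechanism for the observations in [1], but do not cover the pixel grids and 10-nearest-neighbor graphs used there.

**Related work.** Calder, Slepčev and Thorpe [6] located the seed rate at which the random walker degenerates. Poisson learning [7] and $p$-Laplacian learning [8] were designed to avoid this degeneracy. Craig, García Trillos and Slepčev [12] constructed dynamics that interpolate between diffusion and mean shift.

The closest consistency result is that for Graph Max Shift [11], which climbs the degree function. At bandwidth $\varepsilon$ in dimension $d$, it recovers a refinement of the modal clusters if $n\varepsilon^{d+2}\gg\log n$. It recovers the clusters themselves if $n\varepsilon^{\max\{d+4,2d\}}\gg\log n$. For positive densities on the torus, we obtain the clusters with exponent $d+2/3$ when $d\ge4$, and with an exponent below $d+2$ for every $d\geq 2$.

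The search we study is invasion percolation. It is well understood on homogeneous trees [13, 14], and has been studied with several sources on the complete graph [15]. Its directed growth in a gradient was observed in physics [16]. To our knowledge, neither the flow limit nor its speed was known. Our renewal argument adapts the regeneration times of Sznitman and Zerner [17].

## 2. Background

Let $d\ge2$ and let $\rho$ be a positive $C^3$ probability density on the torus $\mathbb T^d$. Let $K$ be a bounded radial probability density on $\mathbb R^d$ that is nonincreasing in the radius and supported in the unit ball. Put $\sigma^2=\int\xi_1^2K(\xi)\,d\xi$.

The vertex set $V$ of our graph $G$ consists of $n$ independent samples from $\rho$. The weights are
$$w_{xy}=D^{-1}K\big((x-y)/\varepsilon\big),\qquad D=n\varepsilon^d .$$
We assume throughout that, for every fixed $p$,
$$\varepsilon\log^pn\to0,\qquad \frac{n\varepsilon^{d+\alpha}}{\log^pn}\to\infty,\qquad\text{where } \alpha=\max\Big\{\frac23,\;2-\frac d3\Big\}.\tag{1}$$
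A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For example, $G$ is connected w.o.p.

### 2.1. Seeded contraction algorithm

The algorithm of [1] merges seeds with equal labels. It then contracts random edges, chosen in proportion to their weights, without ever joining different labels. The Karger potential $p_{\rm contr}(v\sim l)$ is the probability, given the graph and the seeds, that $v$ ends up with label $l$.

Equivalently, give each edge an independent exponential *clock* of rate $w_e$, and process the edges in increasing order of their clocks [2]. We write $G_t$ for the graph of edges with clock at most $t$.

The *invasion* from $x$ is Prim's algorithm for these clocks. It starts at $x_0=x$. At step $k$ it takes the edge of least clock leaving $\{x_0,\dots,x_{k-1}\}$. We call that clock $s_k$ and the new vertex $x_k$. For every $t$, the invasion exhausts the component of $x$ in $G_t$ before leaving it.

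For a nonempty set $A\subset V$, let $\pi_A(x)$ be the first invaded vertex in $A$. Let $I(x,A)$ be the set of vertices invaded up to and including it.

**Lemma 1.** *If $A$ is the seed set, then $x$ receives the label of $\pi_A(x)$. For any $A$ and any $y\in I(x,A)$,*
$$\pi_A(y)=\pi_A(x),\qquad I(x,A)=I(x,\{y\})\cup I(y,A).$$

*Proof.* The algorithm contracts the minimum spanning tree of $G/A$ with respect to the clocks. In $G$ this is a forest with one vertex of $A$ in each tree. Every edge invaded until $A$ is reached is the least edge leaving a set disjoint from $A$, so it lies in this forest. This proves the first two claims.

A vertex $v\notin A$ lies in $I(x,A)$ exactly when $\pi_{A\cup\{v\}}(x)=v$. If $v\notin I(x,\{y\})$, then $\pi_{A\cup\{v\}}(x)=\pi_{A\cup\{v\}}(y)$, which gives the last claim. ∎

### 2.2. Random walker and mean shift

A mean shift step moves $x$ to the kernel-weighted mean of the density around it. The displacement is $\varepsilon^2\sigma^2\nabla\log\rho(x)+o(\varepsilon^2)$. The *mean shift flow* $\Phi_s$ is therefore the flow of
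$$\dot x=\sigma^2\nabla\log\rho(x).$$
In the limit of many samples, a random walker has the same mean step, but it also diffuses. Its generator on the time scale $\varepsilon^{-2}$ is $\frac{\sigma^2}{2}\Delta+\sigma^2\nabla\log\rho\cdot\nabla$ [18].

The local maxima of $\rho$ are its *modes*. If $\rho$ is a Morse function, then almost every $x$ flows to a mode $m(x)=\Phi_\infty(x)$. The points that flow to a given mode form an open set, its *basin* or modal cluster.

## 3. Mean shift limit

By Lemma 1, the label of a vertex is that of the first seed met by its invasion. Our main result describes where the invasion goes.

**Theorem 2.** *Fix $\delta,T>0$. W.o.p., the invasion from every vertex $x$ with $|\nabla\rho(x)|\ge\delta$ satisfies*
$$|x_k-\Phi_{k\varepsilon^2}(x)|\le\delta\qquad\text{for all }k\le T\varepsilon^{-2}.$$

All remaining proofs are in the appendix. The idea is to compare $G$, rescaled by $1/\varepsilon$, with a tree.

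**Definition 1.** In the *tree model* with gradient $\gamma$, every vertex has a position in $\mathbb R^d$, whose first coordinate is its *height*. The children of a vertex at $x$ with height $z$ form an independent Poisson process of clocks $s>0$ and positions $y$, with intensity $e^{\gamma z}K(y-x)\,ds\,dy$.

The relevant gradient is $\gamma=\varepsilon|\nabla\log\rho|$. The invasion of the tree splits into independent pieces with about $\gamma^{-4/3}$ vertices and diameter about $\gamma^{-1/3}$. It therefore climbs at a deterministic speed, while its sideways motion cancels by symmetry. An integral identity shows that the speed is $(1+o(1))\sigma^2\gamma$.

Under (1), the explored part of $G$ need not look like a tree. We handle this with a second moment bound on the likelihood ratio, and then join the local statements using Lemma 1.

## 4. Continuum limit of the Karger potential

In this section, $\rho$ is a Morse function.

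**Random seeds.** Let $g$ be a labeling of $\mathbb T^d$ that is locally constant outside a closed null set containing no mode. Make each vertex $v$ a seed with label $g(v)$, independently with probability $\beta=\beta_n$.

**Theorem 3.** *Suppose that $n\beta\to\infty$ and $\beta/\varepsilon^2\to b\in[0,\infty]$. Define*
$$p_l(x)=\begin{cases}\mathbf 1\{g(x)=l\},&b=\infty,\\[2pt] \int_0^\infty be^{-bs}\,\mathbf 1\{g(\Phi_s(x))=l\}\,ds,&0<b<\infty,\\[2pt] \mathbf 1\{g(m(x))=l\},&b=0.\end{cases}$$
*Then $\frac1n\sum_{v\in V}|p_{\rm contr}(v\sim l)-p_l(v)|\to0$ in probability.*

For $0<b<\infty$, the limit solves the transport equation
$$\sigma^2\nabla\log\rho\cdot\nabla p_l=b\,\big(p_l-\mathbf 1\{g=l\}\big)$$
along flow lines. The corresponding equation for the generator of the random walker has the additional term $\frac{\sigma^2}{2}\Delta p_l$ on the left. The absence of this smoothing term gives a precise form to the higher confidence predicted in [1].

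For $b=0$, the difference is larger. On a bounded domain, every subsequential limit of the random walker potential is then constant [6, Theorem 2.9]. The Karger potential instead converges to a hard labeling of the modal clusters. If $g$ is constant on each basin, then $p_l=\mathbf 1\{g=l\}$ almost everywhere for every $b$. Passing to subsequences shows that $n\beta\to\infty$ alone implies consistency.

**Finitely many seeds.** A *pass* is a critical point whose Hessian has exactly one positive eigenvalue. Two flow lines ascend from it. We call $\rho$ *generic* if its critical values are distinct and all these lines end at modes.

Let the seeds be $k$ vertices, chosen independently of the clocks, that converge to distinct points $a_1,\dots,a_k$. We assume that each $a_i$ lies in a basin, is not a mode, and is not on a line ascending from a pass.

Let $\theta(c)$ be the survival probability of a Poisson($c$) branching process. Define a finite graph $H$ on the modes and the seeds, with the following edges:

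- Each pass $\zeta$ joins the modes at the ends of its two lines, with clock $1/\rho(\zeta)$.
- Seed $i$ is joined to $m(a_i)$ with an independent clock $T_i$, where $\mathbb P(T_i\le t)=\theta(t\rho(a_i))$.

**Theorem 4.** *Let $\rho$ be generic. Let $x$ be a point of a basin whose flow line contains no $a_i$, and let $v$ be the vertex nearest to $x$. Then, in probability,*
$$p_{\rm contr}(v\sim l)\to\mathbb P\big(\text{seeded contraction of }H\text{ gives }m(x)\text{ the label }l\big).$$

For example, take two modes with one seed in each basin, carrying different labels. Let $\rho_*$ be the density at the highest pass between the modes. The modes receive different labels exactly when $T_1,T_2<1/\rho_*$. Hence the potential jumps across the basin boundary by
$$\theta\big(\rho(a_1)/\rho_*\big)\,\theta\big(\rho(a_2)/\rho_*\big).$$
This is positive whenever both seeds lie above the pass.

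The same argument recovers the modal clusters from the graph alone.

**Corollary 5.** *Let $\rho$ be generic. Give $k$ uniformly random vertices distinct labels and run the seeded contraction algorithm once. Fix $\delta>0$. With probability tending to one as first $n\to\infty$ and then $k\to\infty$, the output agrees with the partition into basins outside at most $\delta n$ vertices.*

## 5. Conclusion

On geometric graphs, seeded contraction keeps the drift of the random walker and loses its diffusion. This is why it remains informative when seeds are scarce. It also shows a limitation: at low seed rates, the method cannot separate two classes inside one modal cluster.

We do not know whether Theorem 2 holds down to the connectivity threshold, or what replaces it on graphs of bounded degree. In low dimensions, we expect the critical exponents of percolation to change the speed.

# Appendix

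Put $\Lambda=\lceil\log^2n\rceil$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le\Lambda^pb$ for some constant $p$. Positive constants $c,C$ may change from line to line. We write $Kf(x)=\int K(\xi)f(x+\xi)\,d\xi$, also for functions of the height alone. Expected sums over Poisson points are computed with the Mecke formula [19].

## A. Proofs for the tree model

Let $\gamma=\omega^{-3}$ with $\omega\asymp\varepsilon^{-1/3}$. Then $\omega$ exceeds every power of $\Lambda$, and $\omega^5\le n$. We also use the *flat* tree, which has $\gamma=0$. The height of $x_k$ is $z_k$. The root is at the origin unless stated otherwise. Translating it only multiplies all clocks by a constant.

When $x_k$ is invaded, its subtree is an independent copy of the model. That subtree is then visited in the order of its own invasion. Statements that hold w.o.p. for the tree therefore hold w.o.p. for the subtrees of all of $x_0,\dots,x_n$.

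If an edge has clock $s$ and its parent has height $z$, call $se^{\gamma z}$ its *normalized clock*. The vertices $x_0,\dots,x_{k-1}$ have a Poisson$(k+\Lambda\sqrt k)$ number of children with normalized clock at most $1+\Lambda/\sqrt k$. W.o.p. there are at least $k$ of them, so one is still available at step $k$. Thus w.o.p.
$$s_k\le(1+\Lambda/\sqrt k)\exp\big(\gamma\max_{j<k}|z_j|\big)\qquad(1\le k\le n).\tag{2}$$

### A.1. Change of measure and coarse bounds

A *history* lists the parent, clock and position of each invaded vertex. Given $k$ steps, let $\bar s_i=\max_{i<j\le k}s_j$, with $\bar s_k=0$. The next triple $(i,s,y)$ is the point of least clock in a Poisson process with intensity
$$\mathbf 1\{s>\bar s_i\}\,e^{\gamma z_i}K(y-x_i)\,ds\,dy.\tag{3}$$

**Lemma 6.** *Let $\mathbb Q$ be the law given by (3), and let $\mathbb P$ be generated in the same way from other intensities. Stop both at a stopping time bounded by $N$. Also stop at the first clock above $S$, recording only that it exceeds $S$. Suppose that, until stopping, the ratio of the intensities on $\{s\le S\}$ lies in $[1-r,1+r]$, where $r\le1/8$. Then every event $\mathcal E$ of the stopped history satisfies*
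$$\mathbb P(\mathcal E)^2\le e^{CNr^2}\mathbb Q(\mathcal E).$$

*Proof.* Under $\mathbb Q$, the mass of (3) below the next clock is a standard exponential variable $E$. The one-step likelihood ratio $Z$ has mean one. It satisfies $|\log Z|\le2r(1+E)$, also when the clock exceeds $S$. Hence $\mathbb E Z^2=1+\mathbb E(Z-1)^2\le1+Cr^2$. Multiply these conditional bounds and apply Cauchy–Schwarz. ∎

**Lemma 7.** *Let $1\le M\le\omega$. W.o.p. the first $M\omega^4$ invaded vertices have depth $\tilde O(M\omega^2)$ and lie within distance $\tilde O(M\omega)$ of the root, uniformly in $M$.*

*Proof.* We begin with the flat tree and the steps in $[k,2k)$, where $k\ge\Lambda^3$. By (2), their clocks are at most $t=1+\Lambda/\sqrt k$. Put $t'=1-1/\sqrt k$ and $j=\lceil32\Lambda\sqrt k\rceil$.

Suppose these steps contain a descending path of $2j$ edges. Since $(t')^j$ is negligible, w.o.p. its second half has a clock above $t'$. When that edge is taken, everything attached to the first half by clocks at most $t'$ has been invaded. These side trees thus have at most $2k$ vertices in total.

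For a given path, the side trees are $j$ independent Poisson($t'$) branching trees. Their total size is at most $2k$ only if a walk with steps $\mathrm{Poisson}(t')-1$ reaches $-j$ within $2k$ steps. This has probability at most $e^{-j^2/(16k)}$. The expected number of such first halves below a given vertex is therefore at most
$$t^je^{-j^2/(16k)}\le e^{-32\Lambda^2}.$$
So w.o.p. all descending paths formed by these steps have fewer than $2j$ edges. Since $t^{2j}\le e^{C\Lambda^2}$, a first moment bound and Hoeffding's inequality bound their displacements by $C\Lambda\sqrt j$.

Summing over dyadic $k$, the first $N$ vertices have depth $\tilde O(N^{1/2})$ and distance $\tilde O(N^{1/4})$ from the root. Choose $p_0$ so that, for $N_0=\lfloor\omega^4\Lambda^{-p_0}\rfloor$, these bounds are at most $\omega^2$ and $\omega$. Within distance $\omega$ we have $e^{\gamma z}=1+O(\omega^{-2})$. Lemma 6 transfers the bounds for $N_0$ steps to the tree with gradient $\gamma$.

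Now follow the path from the root $y_0$ to an invaded vertex. Let $y_{i+1}$ be its first vertex beyond $y_i$ that is not reached within $N_0$ steps of the invasion of the subtree of $y_i$. These sets of $N_0$ vertices are disjoint, and each is invaded before the corresponding $y_{i+1}$. The path therefore has at most $1+M\omega^4/N_0$ segments. Each has length at most $\omega^2+1$ and displacement at most $\omega+1$. ∎

### A.2. Renewals

Put $\lambda(z)=e^{\gamma z}$. Let $u(z)$ be the probability that a root at height $z$ starts an infinite path with clocks at most $1$. The function $u$ is nondecreasing and satisfies
$$-\log(1-u)=\lambda Ku.\tag{4}$$

For a vertex $x$ at height $z$, put $t(x)=e^{-\gamma(z+\omega)}$. Call the edge into $x$ *late* if its clock exceeds $t(x)$. Let $\mathcal C(x)$ consist of $x$ and the descendants reached from it by clocks at most $t(x)$. A step $k\ge1$ is a *renewal* if its edge is late and $\mathcal C(x_k)$ is infinite.

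**Lemma 8.** *We have $u(-3\omega)\ge c\omega^{-2}$. The probability that the first $N$ steps contain no renewal is at most $2e^{-cN/\omega^4}$.*

*Proof.* Fix an integer $p\ge4$ with $\sigma^2p(p-1)\ge432$. Take a nondecreasing $C^3$ function $\varphi_0$ that equals $y_+^p$ for $y\le1/2$ and equals $1$ for $y\ge1$. Set $\varphi(y)=\varphi_0((y+4)/B)$. For a large constant $B$,
$$\tfrac{\sigma^2}2\varphi''+(y-1)\varphi\ge\varphi.\tag{5}$$
For $y\le2$ this follows from the choice of $p$. On $[2,B/2-4]$ it follows from $\varphi''\ge0$. Beyond that it follows from $\varphi\ge2^{-p}$ and $\varphi''=O(B^{-2})$.

Put $\psi(z)=\omega^{-2}\varphi(z/\omega)$ and $h=(\lambda-1+2\omega^{-2})_+$. We claim that, for $\kappa=c_0\omega^{-2}$ with $c_0$ small,
$$\lambda K\psi-2\kappa h\ge\psi+\psi^2\ge-\log(1-\psi).\tag{6}$$
There are three ranges.

- For $z\le-3\omega$ we have $h=0$. Convexity of $\varphi''$ gives $K\psi\ge\psi+\sigma^2\psi''/2$, and $\sigma^2\psi''/2\ge216\,\omega^{-2}\psi$. Also $\lambda\ge1-4\omega^{-2}$ wherever $\psi>0$.
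- On $[-3\omega,B\omega]$, Taylor's formula and (5) give $\lambda K\psi-\psi-\psi^2\ge c\omega^{-4}$, while $h=O(\omega^{-2})$.
- For $z\ge B\omega$ we have $K\psi=\psi=\omega^{-2}$ and $\lambda-1\ge B\omega^{-2}$.

Let $Y$ count the late edges in the cluster of the root formed by clocks at most $1$. The late children of a vertex in this cluster have total intensity at most $h$. Hence
$$F_j(z)=\mathbb E_z\big[e^{\kappa Y};\ \text{the cluster dies before generation }j\big]$$
satisfies $F_0=0$ and $F_{j+1}\le\exp(-\lambda K(1-F_j)+2\kappa h)$. By (6) and induction,
$$\mathbb E_z\big[e^{\kappa Y};\ \text{the cluster is finite}\big]\le1-\psi(z).\tag{7}$$
In particular, $u\ge\psi$.

After a late step into $x$, every other available clock exceeds $t(x)$, so the invasion next explores $\mathcal C(x)$. Call this an *attempt*. The first attempt begins at the first late step. If $\mathcal C(x)$ is finite, the attempt fails, and the next begins at the first late step after $\mathcal C(x)$ is exhausted. The first successful attempt is the first renewal.

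By translation, each attempt is an independent copy of the cluster in (7) with $z=-\omega$. Decrease $c_0$ so that $e^\kappa(1-\psi(-\omega))\le1$. By the maximal inequality for nonnegative supermartingales, the failed attempts before the first success contain $a$ or more late steps with probability at most $e^{-\kappa a}$.

On the other hand, the number of children of a vertex that are not late is Poisson with mean
$$e^{-\gamma\omega}\int e^{-\gamma\xi_1}K(\xi)\,d\xi\le1-\tfrac12\omega^{-2}.$$
So at least $N\omega^{-2}/4$ of the first $N$ steps are late, except with probability $e^{-cN/\omega^4}$. Take $a=N\omega^{-2}/4$. ∎

**Lemma 9.** *Let $\Lambda\omega\le R\lesssim\omega$. Then $u(z)=2\gamma z+\tilde O(\omega^{-4})$ on $[\Lambda\omega,R]$, and $u\lesssim\omega^{-2}$ on $(-\infty,R]$.*

*Proof.* On $[0,3R]$, the function $w=2\gamma z$ satisfies (4) up to an error $\tilde O(\omega^{-6})$. The difference quotient of $-\log(1-\cdot)$ between $u$ and $w$ is at least $1+(u+w)/2\ge1+\gamma z+c\omega^{-2}$. Therefore
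$$|u-w|\le(1-c\omega^{-2})K|u-w|+\tilde O(\omega^{-6})\quad\text{on }[0,3R].$$
Iterate this $\lceil\Lambda\omega^2\rceil$ times along a random walk with step law $K$. Started in $[\Lambda\omega,R]$, the walk stays in $[0,3R]$ w.o.p. This gives the first claim, and monotonicity gives the second. ∎

After a renewal at $x$, the invasion never leaves $\mathcal C(x)$. The subtree at the first renewal is independent of the past, and has the law of the tree conditioned on $\mathcal C(\text{root})$ being infinite. This statement also holds under the conditioned law, because the conditioning event occurs exactly when all clocks up to the next renewal are at most $t(\text{root})$.

The renewals thus cut the invasion into an initial piece followed by independent, identically distributed pieces. Let $\ell$ be the number of steps of one of the latter, and $\Delta$ its gain in height. Then $\Delta>0$, because $t(x)$ strictly decreases from one renewal to the next.

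The conditioning costs a factor $1/u(-\omega)\le C\omega^2$. Lemmas 7 and 8 therefore give a number $R_1\lesssim\omega$ such that, for every piece including the initial one,
$$\mathbb P(\text{more than }N\text{ steps})\le C\omega^2e^{-cN/\omega^4},\qquad\text{diameter}\le R_1\ \text{ w.o.p.}\tag{8}$$
The diameter is always at most the number of steps.

If the root starts an infinite path with clocks at most $e^{-\gamma\omega}t(\text{root})$, then $\Delta\ge\omega$. Consequently,
$$\mathbb E\Delta\ge\omega\,\frac{u(-2\omega)}{u(-\omega)}\gtrsim\omega,\qquad v:=\frac{\mathbb E\Delta}{\mathbb E\ell}\gtrsim\gamma.\tag{9}$$

### A.3. The speed

**Lemma 10.** $v=(1+o(1))\,\sigma^2\gamma$.

*Proof.* Put $R_0=2\Lambda\omega$ and $L=\Lambda^q\omega$, where $q$ is a large constant. Let $g_L=\mathbf 1_{[L,2L]}$. For a root at height $z$, let $A_t(z)$ be the expected number of invaded vertices that have height in $[L,2L]$ and whose path from the root has clocks at most $t$. Write $A=A_1$.

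*Step 1: estimates for $A$.* We use Lorden's inequality [20]. For a renewal process started at $0$, it says that the expected number of points in $[0,y]$ lies between $y/\mathbb E\Delta$ and $y/\mathbb E\Delta+\mathbb E\Delta^2/(\mathbb E\Delta)^2$. Here $\mathbb E\Delta^2/\mathbb E\Delta\le2R_1$.

Condition on the initial piece, and integrate these bounds against the mean occupation measure of a piece. The expected number of later vertices with height in $[L,2L]$ is always at most $(L+2R_1)/v$. If the initial piece stays below $L/2$, it is $(L+O(R_1))/v$.

The cluster of the root at threshold $1$ is infinite exactly when it contains the first renewal. Otherwise it lies inside the initial piece. Hence, up to a negligible error,
$$A(z)=u(z)\,\frac{L+O(R_1)}{v}\qquad(|z|\le R_0).\tag{10}$$

For $z\le3L$, this cluster has at least $\omega$ vertices with probability $O(\omega^{-1/2})$, by comparison with a Poisson branching process of mean $1+\tilde O(\omega^{-2})$. That event is determined by the initial piece. By (8) and (9),
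$$A(z)\lesssim\omega^{7/2}\qquad(z\le3L).\tag{11}$$

Both tails can be ignored. Starting above $3L$, the invasion reaches $[L,2L]$ only if some piece has diameter much larger than $R_1$. The exponential tail in (8) and the renewal bound make $\int_{3L}^\infty A$ negligible.

For $z\le-\omega$, we have $A\le\lambda KA$ and $u\le\lambda Ku$, with $\lambda\le1-\omega^{-2}/2$. Iterating $\lceil|z|\omega\rceil$ times bounds both $A/\lambda$ and $u/\lambda$ by $\omega^Ce^{-c|z|/\omega}$. Their integrals below $-R_0$ are negligible.

*Step 2: an exact identity.* Let $u_t(z)=u(z+\gamma^{-1}\log t)$ be the survival probability at threshold $t$. Put
$$f_t=t\lambda Ku_t=-\log(1-u_t),\qquad B_t=t\lambda KA_t .$$
Consider a vertex in the subtree of a child of the root, and let $t$ be the largest clock on its path from the root. It is invaded exactly when two conditions hold:

1. It is reached by the invasion of that child's subtree.
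2. The rest of the tree has no infinite path from the root with clocks below $t$.

The expected number of vertices with height in $[L,2L]$ that satisfy the first condition and have largest clock at most $t$ is $B_t$. By the Mecke formula, the rest of the tree is an independent copy of the whole tree. With dots denoting derivatives in $t$, we obtain
$$\dot A_t=(1-u_t)\dot B_t,\qquad\dot u_t=(1-u_t)\dot f_t,\tag{12}$$
with $A_0=g_L$ and $B_0=u_0=f_0=0$. All four functions are nondecreasing in $t$. They are absolutely continuous, because the clocks have densities and, by (4), $u$ is Lipschitz.

Symmetry of $K$ gives
$$\int\partial_t(tu_t)\,K\partial_t(tA_t)\,dz=\int\partial_t(tA_t)\,K\partial_t(tu_t)\,dz,$$
that is,
$$\int\lambda^{-1}(u_t+t\dot u_t)\dot B_t\,dz=\int\lambda^{-1}(A_t+t\dot A_t)\dot f_t\,dz.$$
By (12), $\dot u_t\dot B_t=\dot A_t\dot f_t$. This common term is integrable over $z$ and $t\in[0,1]$, since $\dot f_t/\lambda$ is bounded and $A$ is integrable. Cancelling it leaves
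$$X:=\int\lambda^{-1}\!\int_0^1u_t\dot B_t\,dt\,dz=\int\lambda^{-1}\!\int_0^1A_t\dot f_t\,dt\,dz.$$

We evaluate $X$ in two ways. First, $u_t\dot B_t=\dot B_t-\dot A_t$ and $\int KA=\int A$ give
$$X=\int\lambda^{-1}\big((\lambda-1)A+g_L\big).$$
Second, $\partial_t(u_tA_t)=(1-u_t)(u_t\dot B_t+A_t\dot f_t)$ and monotonicity in $t$ give
$$0\le2X-\int\lambda^{-1}uA\le\int\lambda^{-1}u\,(uB_1+Af_1)\le2\int A(z)\,u(z+1)^2\,dz.$$
With $\chi=\lambda^{-1}(u/2-\lambda+1)$, it follows that
$$0\le\int\lambda^{-1}g_L-\int\chi A\le\int A(z)\,u(z+1)^2\,dz.\tag{13}$$

*Step 3: evaluation.* We have $\int\lambda^{-1}g_L=(1+o(1))L$. By (11) and Lemma 9, the right side of (13) is $o(L)$. On $[R_0,3L]$ we have $\chi=\tilde O(\omega^{-4})$, so this range also contributes only $o(L)$. Thus
$$\int_{-R_0}^{R_0}\chi A=(1+o(1))L.\tag{14}$$

By (4), $Ku-u=u\chi+O(u^3/\lambda)$ on $(-\infty,R_0]$. Lemma 9 then gives
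$$\int_{-\infty}^{R_0}u\chi=\int K(\xi)\int_{R_0}^{R_0+\xi_1}u(z)\,dz\,d\xi+\tilde O(\omega^{-5})=\sigma^2\gamma+\tilde O(\omega^{-4}).$$
Moreover, $\int_{-R_0}^{R_0}u|\chi|\lesssim\gamma$. Substituting (10) into (14) yields
$$(1+o(1))\,v=\sigma^2\gamma\,(1+o(1))+\tilde O(\gamma R_1/L).$$
The power of $\Lambda$ hidden in the last term does not depend on $q$, and neither does $R_1$. For large $q$, that term is $o(\gamma)$. ∎

### A.4. One block of steps

**Lemma 11.** *Let $q$ be a sufficiently large constant and let $N\asymp\Lambda^q\omega^4$. W.o.p. the following hold:*

1. *$\max_{k\le N}|x_k-k\sigma^2\gamma e_1|=o(N\gamma)$.*
2. *$s_k\le2\Lambda$ for all $k\le N$.*
3. *Every unit ball contains $\tilde O(\omega^{(4-d)_+})$ of the vertices $x_0,\dots,x_N$.*

*Proof.* Put $M=N/\omega^4$, so that $N\gamma=M\omega$. Since $\mathbb E\ell=\mathbb E\Delta/v\gtrsim\omega^4$, it suffices to consider $\tilde O(M)$ pieces. Truncate their lengths and gains using (8), and apply Hoeffding's inequality to the partial sums. This gives $|z_k-vk|\lesssim\sqrt M\,\omega$ for all $k\le N$.

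Next condition on all clocks and heights, which determine the order of invasion. The sideways increments are then independent, symmetric and bounded. By Lemma 7 and Hoeffding's inequality, all sideways displacements are $\tilde O(\sqrt M\,\omega)$. The hidden powers in both bounds are independent of $q$, so claim 1 follows from Lemma 10. Claim 2 follows from claim 1 and (2).

For claim 3, fix a center $y$ within distance $N+1$ of the root. Write $\langle x\rangle=1+|x-y|$ and $S_b=\sum_{k\le N}\langle x_k\rangle^{-b}$. For $2\le b\le d$, put
$$\phi(x)=\langle x\rangle^{-b}\,\mathbf 1\{|x-y|\le n\},\qquad F=\sum_{i\ge0}(1-1/n)^iK^i\phi .$$
The Gaussian bound $K^{*i}(\xi)\le Ci^{-d/2}e^{-c|\xi|^2/i}$ [21] shows that the terms with $i\geq1$ have total kernel $\tilde O((1+|\xi|)^{2-d})$. Hence $F\lesssim\langle\cdot\rangle^{2-b}$. Also $F-KF\ge\phi-\|F\|_\infty/n$.

By (2), the normalized clock at step $k\le N$ is at most $1+\Lambda^p/\sqrt k$ for some constant $p$. So $\sum_{1\le k\le N}F(x_k)$ is at most the sum, over $j<N$, of $F$ at all children of $x_j$ with normalized clock at most $1+\Lambda^p/\sqrt{j+1}$.

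These summands are conditionally compound Poisson. Their jumps are $\tilde O(1)$, and their total conditional variance is $\tilde O(S_{2b-4})$. Bernstein's martingale inequality, with a union bound over dyadic values of the variance, gives w.o.p.
$$\sum_{k\le N}(F-KF)(x_k)\le\Lambda^p\sum_{j<N}\frac{KF(x_j)}{\sqrt{j+1}}+\tilde O\big(1+\sqrt{S_{2b-4}}\big).$$
By Cauchy–Schwarz, we conclude that $S_b\lesssim1+\sqrt{S_{2b-4}}$.

Since $S_0=N+1$, this gives $S_2\lesssim\omega^2$. For $d\ge3$ it then gives $S_3\lesssim\omega$. For $d\ge4$, the choice $b=4$ gives $S_4\lesssim1$. A union bound over a lattice of centers finishes the proof. ∎

## B. Proofs for the geometric graph

*Proof of Theorem 2.* First take a Poisson sample of intensity $n\rho$, with an added vertex $x$ at which $|\nabla\rho|$ is bounded below. Center space at $x$, rescale it by $1/\varepsilon$, and rotate the gradient to $e_1$. Multiply the clocks by $\rho(x)$. Let $\gamma=\varepsilon|\nabla\log\rho(x)|$ and $N=\lfloor\Lambda^q\varepsilon^{-4/3}\rfloor$.

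Mark every uninvaded point with its clocks to the invaded vertices. All that the history reveals about these points is that none has a clock to $x_j$ below $\bar s_j$. They therefore form a marked Poisson process restricted to that condition. So the next step is generated as in (3), with the intensity multiplied by
$$\frac{\rho(x+\varepsilon y)}{\rho(x)e^{\gamma z_i}}\;\exp\Big(-\frac1{D\rho(x)}\sum_j\max(s,\bar s_j)\,K(y-x_j)\Big).\tag{15}$$

Stop after $N$ steps, or as soon as a conclusion of Lemma 11 fails. Until then, (15) lies in $[1-r,1+r]$, where
$$r\lesssim\varepsilon+\varepsilon^2\omega^2+\omega^{(4-d)_+}/D.$$
By (1), $Nr^2\lesssim\varepsilon^{2/3}+(D\varepsilon^\alpha)^{-2}$, and this tends to zero even with the hidden logarithms. Lemma 6 transfers Lemma 11 to the graph.

The Mecke formula makes this simultaneous over all starting vertices, at the cost of a factor $n$. Conditioning on exactly $n$ sample points costs a factor $O(\sqrt n)$. Thus w.o.p., in the original coordinates and with $h=N\varepsilon^2$,
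$$x_k=x+k\varepsilon^2\sigma^2\nabla\log\rho(x)+o(h)\qquad(k\le N),\tag{16}$$
uniformly over vertices where the gradient exceeds any fixed positive bound.

Now put $y_0=x$. Let $J_j$ be the set reached in $N$ steps of the invasion from $y_j$, and let $y_{j+1}$ be its last vertex. By (16), $(y_j)$ is an Euler scheme with step $h$ and local error $o(h)$. Along the flow, the gradient stays bounded below up to time $2T$. Gronwall's inequality gives $y_j=\Phi_{jh}(x)+o(1)$ for $jh\le2T$.

We also have $\rho(y_{j+1})-\rho(y_j)\ge ch$. Within $J_j$, the density is a linear function of the step number up to an error $o(h)$. Hence $J_j$ meets only $J_{j\pm1}$, in $o(N)$ vertices, and $y_i\notin J_j$ for $i>j+1$. Repeated use of Lemma 1 gives
$$I(x,\{y_i\})=J_0\cup\dots\cup J_{i-1}.$$
So the invasion from $x$ reaches $y_i$ after $(1+o(1))iN$ steps. From then until it reaches $y_{i+1}$, it adds only vertices of $J_i$. This proves the theorem. ∎

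Since $h\gg\varepsilon$, a ball of radius $\varepsilon$ meets at most two of the sets $J_j$. We record the consequence for the first $T\varepsilon^{-2}$ steps:
$$\text{their clocks are }O(\Lambda),\text{ and each }\varepsilon\text{-ball contains }\tilde O(\varepsilon^{-(4-d)_+/3})\text{ of their vertices.}\tag{17}$$

The same comparison with the flat tree, for only $2\Lambda^3$ steps, has $r\lesssim\varepsilon+1/D$. It needs no condition on the gradient. By (2), w.o.p. the invasion from every vertex $x$ satisfies
$$\rho(x)\,s_k\le1+\Lambda/\sqrt k\qquad(k\le2\Lambda^3).\tag{18}$$

We next describe the components of $G_t$. Put $U_t=\{\rho>1/t\}$. Call a component *large* if it has more than $\Lambda^3$ vertices.

**Lemma 12.** *Fix $t,\eta>0$ and a compact connected set $W\subset U_t$ with nonempty interior. W.o.p. the following hold:*

1. *No large component of $G_t$ contains a vertex with $t\rho\le1-\eta$.*
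2. *There is a component of $G_t$ with at least $cn$ vertices that the invasion from every vertex of $W$ enters within $\Lambda^3$ steps.*

We call this component the *giant* of $W$. By claim 2, it is the only large component that meets $W$.

*Proof.* Partition the torus into cubes of side about $\kappa\varepsilon$, where $\kappa$ is a small constant. W.o.p. each cube contains $(1+o(1))$ times its expected number of points. We condition on such a sample. Since $K$ is Riemann integrable, the weighted degrees are uniformly as close to $\rho$ as we wish. Claim 1 follows by comparing the first $\Lambda^3$ explored vertices with a subcritical branching process.

For claim 2, choose $t'<t$ and a connected open set $W'\supset W$ whose closure lies in $U_{t'}$. By (18), the vertices $x_{\Lambda^3},\dots,x_{2\Lambda^3}$ invaded from any $x\in W$ lie in one component of $G_{t'}$. We show that such a component has at least $c_1D$ vertices in every cube meeting $W'$.

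Let $P(Q,Q')$ be proportional to the infimum of $K((x-y)/\varepsilon)$ over $x\in Q$ and $y\in Q'$, normalized to be stochastic. It is symmetric, translation invariant, of bounded range, and positive on adjacent cubes. For a component of $G_{t'}$, let $\nu(Q)$ be its number of vertices in $Q$. Call $Q$ *full* if the component contains at least a fraction $\kappa$ of the points of $Q$.

Explore the component of a fixed vertex, one vertex at a time. Suppose that $Q$ lies in a small fixed neighborhood of $W'$ and is not yet full. Then a vertex in $Q'$ finds on average at least $a_0P(Q',Q)$ new vertices in $Q$, where $a_0>1$ if $\kappa$ is small.

Fix $1<a<a_0$ and a function $f$ from these cubes to $[0,1]$, extended by zero. The Chernoff bound for adapted sums shows that w.o.p. either a cube in the support of $f$ is full, or
$$\langle\nu,f\rangle\ge a\langle\nu,Pf\rangle-\Lambda.\tag{19}$$
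We use this for all components and for two families of functions.

First take $f=(1-|\cdot-Q|^2/R^2)_+$, with distances measured in cubes. On its support, $Pf\ge f-C/R^2$ and $Pf\ge c/R$. Hence $Pf\ge(1-C/R)f$. Thus, both for a large constant $R=R_2$ and for $R=\Lambda^4$, either a full cube lies within distance $R$ of $Q$, or $\langle\nu,f\rangle\le C\Lambda$.

Second take $f=\mathbf 1_Q$. Iterating (19) shows that every cube within distance $R_2+1$ of a full cube has $\nu\ge c_1D$.

Our component has $\Lambda^3$ vertices within distance $2\Lambda^3\varepsilon$ of $x$, so the case $R=\Lambda^4$ produces a full cube. By the case $R=R_2$, every cube meeting $W'$ with $\nu\ge c_1D$ is within distance $R_2$ of a full cube. The property $\nu\ge c_1D$ therefore passes to adjacent cubes, and it holds throughout $W'$.

Finally, two components with $c_1D$ vertices each in a common cube are joined between times $t'$ and $t$, except with probability $e^{-cD}$. ∎

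## C. Proofs for the Karger potential

For each mode $m$, fix a small ball around it that contains no other critical point. Choose $t_m$ slightly above $1/\rho(m)$, and a closed ball $W_m\subset U_{t_m}$ centered at $m$. The *core* of $m$ is the giant of $W_m$ in $G_{t_m}$. By Lemma 12, it has at least $cn$ vertices. It lies in the fixed ball if $t_m$ is close enough to $1/\rho(m)$.

Use Theorem 2 to reach $W_m$, and then Lemmas 12 and 1. This shows that, w.o.p. and uniformly on compact subsets of the basin of $m$:

> **(∗)** The invasion enters the core of $m$ within $O(\varepsilon^{-2})=o(n)$ steps. Until then, it stays within $o(1)$ of the flow line.

*Proof of Theorem 3.* By exchangeability, it suffices to prove $p_{\rm contr}(v\sim l)-p_l(v)\to0$ in probability for the first sample point $v$. Almost surely, $v$ is not critical and lies in a basin. The seeds are independent of the sample and the clocks, so the index of the first invaded seed is geometric with parameter $\beta$.

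If $b=\infty$, this index is $o(\varepsilon^{-2})$ in probability. By Theorem 2, the seed is within $o(1)$ of $v$ and has label $g(v)$.

If $b=0$, choose the balls around the modes so that $g$ is constant on each. With probability tending to one, the invasion enters the core of $m(v)$ before meeting a seed, and this core contains a seed. The invasion from the entry vertex exhausts the core before leaving it. By Lemma 1, $v$ receives the label $g(m(v))$.

If $0<b<\infty$, then $\varepsilon^2$ times the index converges to an exponential variable $\tau$ of rate $b$. The point $\Phi_\tau(v)$ almost surely avoids the discontinuities of $g$, because each $\Phi_s$ is a diffeomorphism. Theorem 2 gives
$$\mathbb E[\,p_{\rm contr}(v\sim l)\mid v\,]-p_l(v)\to0\quad\text{in probability}.$$

For the second moment, take two invasions from $v$ with independent clocks, each run for $T\varepsilon^{-2}$ steps. Condition on the sample and the first invasion. When the second invasion adds a vertex, the clocks from that vertex to its uninvaded vertices have not been examined. By (17), the expected number of these clocks that are $O(\Lambda)$ and lead into the first invasion is
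$$\tilde O(\varepsilon^{-(4-d)_+/3}/D)=o(1).$$
The second invasion also satisfies (17). So the two share $o(\varepsilon^{-2})$ vertices in probability, and with probability tending to one none of these is a seed.

Letting $T\to\infty$, the two first-seed indices are asymptotically independent. Hence $\mathbb E[\,p_{\rm contr}(v\sim l)^2\mid v\,]-p_l(v)^2\to0$, which completes the proof. ∎

*Proof of Theorem 4.* Choose the balls around the modes so that they avoid the $a_i$. Each core is then contracted to a single vertex before it is labeled. By (∗) and Lemma 1, $v$ receives the label of the core of $m(x)$. It remains to find the labels of the cores.

*Step 1: attachment times.* Let $T_i^n$ be the first time at which seed $i$ lies in a large component of $G_t$. Given the sample, these times depend on disjoint sets of edges and are independent. The exploration of $\Lambda^3$ vertices can be compared from both sides with Poisson branching processes of means $t(\rho(a_i)\pm\eta)$, for any $\eta>0$. Since $\theta$ is continuous, the conditional law of $(T_i^n)$ converges to that of $(T_i)$. Let $H_n$ be $H$ with the clocks $T_i^n$.

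*Step 2: order of the merges.* We use a standard fact of Morse theory [22]. As $t$ grows, components of $U_t$ are born at modes. They merge only at passes, where the components containing the two ascending lines are joined.

Fix a fine finite grid of times whose reciprocals are regular values of $\rho$, including the $t_m$. With probability as close to one as we wish, the following hold:

- $T_i^n>1/\rho(a_i)$ for all $i$.
- All clocks of $H_n$ precede the last grid time.
- No grid interval contains two of these clocks.

Apply Lemma 12 at each grid time $t$. Two cores already formed are connected in $G_t$ exactly when their modes lie in the same component of $U_t$. Seed $i$ is connected to the core of $m(a_i)$ if $T_i^n\le t$. Otherwise it is connected to no core and no other seed. So cores and seeds merge in the same order in $G$ as in $H_n$.

A core is labeled only when an edge $yy'$ joins its seedless component $\mathcal C\ni y$ to a component $\mathcal C'\ni y'$ that contains a seed. All of $\mathcal C$ then receives the label of $y'$. If this merge corresponds to a seed edge of $H_n$, then $\mathcal C'$ contains only that seed, and the label agrees with $H_n$.

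*Step 3: crossing a pass.* Otherwise the merge corresponds to a pass $\zeta$. Its lines end at modes $m$ and $m'$, whose cores lie in $\mathcal C$ and $\mathcal C'$ respectively. We must show that $y'$ has the label of the core of $m'$.

For small $\delta$, the compact set
$$Y=\{w:|w-\zeta|=\delta,\ \rho(w)\ge\rho(\zeta)\}$$
avoids the stable manifold of $\zeta$. Its flow lines therefore follow the two ascending lines closely. They end at $m$ or $m'$ and stay away from the $a_i$. The same holds on a compact neighborhood $Y'$ of $Y$.

Choose $\eta$ small in terms of $\delta$ and $Y'$, and include $t^\pm=1/(\rho(\zeta)\mp\eta)$ in the grid. The merge occurs between $t^-$ and $t^+$. By Lemma 12, $\rho\ge\rho(\zeta)-2\eta$ on $\mathcal C\cup\mathcal C'$.

Suppose that $|y'-\zeta|\ge\delta$. For small $\eta$, either $y'$ lies in $\{\rho\ge\rho(\zeta)+3\eta\}$, or the gradient at $y'$ is bounded below and its flow line reaches this set in bounded time. By Theorem 2, the invasions from $y$ and $y'$ reach the same component of $\{\rho\ge\rho(\zeta)+2\eta\}$. By Lemmas 12 and 1, they enter the same giant of $G_{t^-}$ within $o(n)$ steps. At that point they have not left $\mathcal C$ and $\mathcal C'$, which have at least $cn$ vertices each. This contradicts $\mathcal C\ne\mathcal C'$.

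Hence $|y'-\zeta|<\delta$. Let $w$ be the first vertex outside this ball in the invasion from $y'$. No seed has been met so far, so $w$ has the label of $y'$. Also $w\in\mathcal C'$, and therefore $w\in Y'$ if $\eta$ is small.

By (∗), the invasion from $w$ enters the core of $m$ or of $m'$ within $o(n)$ steps, without meeting a seed. It is still inside $\mathcal C'$, so this is the core of $m'$. Lemma 1 gives the required label.

The cores thus receive the same labels as the modes of $H_n$. These labels depend only on the order of the clocks, and the clocks of $H$ are almost surely distinct. Step 1 now gives the theorem. ∎

*Proof of Corollary 5.* Take the first $k$ sample points as seeds and condition on their positions. Almost surely these satisfy the assumptions of Theorem 4. Negligible probabilities are summable in $n$, so for almost every choice of positions, the events used above still have conditional probability tending to one.

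By (∗), all but $\delta n$ vertices receive the label of the core of their mode. As $k\to\infty$, with probability tending to one, every mode of $H$ has a seed edge whose clock precedes those of all its pass edges. On this event, the modes receive distinct labels. ∎
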